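# Personalized PCA at the Minimax Rate: Debiasing by Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PCA describes heterogeneous datasets by global principal components (PCs), shared by $N$ clients, and local PCs specific to each client. Shi and Kontar proved that both can be recovered when the local PCs are $\theta$-misaligned. Their bound does not improve with $N$. Later bounds for a related Gaussian model retain a bias that persists as $N$ grows, and the optimal rate for small $\theta$ has been found only for two Gaussian data matrices. We determine the minimax rate under the original sub-Gaussian assumptions, up to universal constants, for arbitrarily small $\theta$ and up to exponentially many clients. The estimator needs one upload per client and no tuning. Each client multiplies its observations by random complex weights, which removes the bias of a spectral projector to all orders at once. The error that survives as $N\to\infty$ is exponentially small in the local sample size, and we show that such a term is unavoidable. The method also gives the many-view rate in the JIVE model.

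## 1 Introduction

Principal component analysis (PCA) summarizes a dataset by the leading eigenspace of its covariance matrix. When data come from many sources, these eigenspaces usually agree only in part. Personalized PCA (Shi and Kontar, 2024) models this by splitting each client's leading eigenspace into $r_1$ global PCs and $r_2$ local PCs.

The main theorem of Shi and Kontar bounds the squared error of their estimator by
$$\frac{8}{\theta\delta^2}\cdot\frac1N\sum_{i=1}^N\|S_i-\Sigma_i\|_F^2 .$$
Here $S_i$ and $\Sigma_i$ are the sample and population covariance matrices, $\delta$ is the eigengap, and $\theta$ measures how much the local PCs differ. Suppose each client holds $n$ observations in $\mathbb R^d$ with sub-Gaussian parameter $\sigma$, and put
$$\epsilon=\frac{\sigma^2}{\delta\sqrt n}.$$
The bound is then of order $d^2\epsilon^2/\theta$, whether there are two clients or a million.

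The obstacle to a better bound is bias. An estimated eigenspace is a nonlinear function of the data, and averaging over clients does not remove its systematic error. When $\theta$ is small, this error is amplified and rotates the global PCs into the local ones. Yang and Ma (2025) exhibited the effect for spectral estimators and asked whether it is a fundamental limit.

We show that almost all of this bias can be removed. For bounded ranks and $(d+\log N)\epsilon^2\le c$, the optimal squared error for the global PCs is
$$\min\Big\{1,\ \frac1N\Big(d\epsilon^2+\frac{\epsilon^2}{\theta}+\frac{d\epsilon^4}{\theta^2}\Big)\Big\}.\tag{1}$$
Every term benefits fully from collaboration.

### 1.1 Main contributions

- **Algorithm.** We propose complex-weighted PCA (CW-PCA). Its only inputs are the data and the ranks.
- **Upper bound.** Theorem 1 holds for every $N$, every $\theta$ and all ranks, without logarithmic factors. The noise may be non-Gaussian, and its covariance may be anisotropic, unknown and different on each client.
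- **Lower bound.** Theorem 2 matches the upper bound in the operator norm, the Frobenius norm and the loss of Shi and Kontar.
- **Infinitely many clients.** The residual error is at most of order $e^{-c/\epsilon^2}/\theta^2$. Proposition 4 shows that no estimator avoids an exponentially small term of this kind.
- **JIVE.** Theorem 7 extends the equal-strength, two-view rate of Song, Yang and Ma (2026) to many views. Together with Proposition 8, it answers the question of Yang and Ma in the negative when the noise level is known.

### 1.2 Organization

Section 2 covers earlier work and notation. Section 3 develops the estimator, and Section 4 states its guarantees and the lower bounds. Section 5 treats the JIVE model, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related work

**Shared and unique subspaces.** The JIVE model (Lock et al., 2013) is the analogue of personalized PCA with fixed scores and, in the theory cited here, i.i.d. Gaussian noise. AJIVE (Feng et al., 2018) estimates its shared subspace by averaging spectral projectors, as does the distributed PCA of Fan et al. (2019). Our method also averages projectors.

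Yang and Ma (2025) obtained the first two terms of (1) as upper and lower bounds, with an additional bias term in the upper bound. Li and Lyu (2025) sharpened that analysis. They showed that the bias of AJIVE is real, and that it averages out under sign-symmetric loadings, leaving $d^2\epsilon^4/(N\theta^2)$.

The closest work is Song, Yang and Ma (2026). For two views, they correct the bias with formulas from spiked random matrix theory and prove that the third term of (1) is necessary. They also allow the two views to have unequal strengths, which we do not study. Our lower bound adapts their hidden-direction construction. Table 1 compares the rates.

| Source | Model | Clients | Squared error for the global PCs |
|---|---|---|---|
| Shi and Kontar (2024) | sub-Gaussian | any $N$ | $d^2\epsilon^2/\theta$ |
| Yang and Ma (2025); Li and Lyu (2025) | JIVE | any $N$ | $\frac{d\epsilon^2}{N}+\frac{\epsilon^2}{N\theta}+\frac{d^2\epsilon^4}{\theta^2}$ |
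| Song, Yang and Ma (2026) | JIVE | $N=2$ | $d\epsilon^2+\frac{\epsilon^2}{\theta}+\frac{d\epsilon^4}{\theta^2}$ |
| **This paper** | both | any $N$ | $\frac{d\epsilon^2}{N}+\frac{\epsilon^2}{N\theta}+\frac{d\epsilon^4}{N\theta^2}+\frac{e^{-c/\epsilon^2}}{\theta^2}$ |

*Table 1: Worst-case upper bounds for bounded ranks. Logarithms and side conditions of earlier results are omitted. For JIVE, $\epsilon$ is defined in (9).*

**Bias reduction.** Stefanski (1989) observed that adding imaginary Gaussian noise makes an entire function of a Gaussian observation unbiased. Section 5 uses this device directly. The weights of Section 3 are a distribution-free counterpart, which we have not seen elsewhere. They are combined with a Poisson sample size, a standard tool in functional estimation (e.g., Wu and Yang, 2016). Koltchinskii (2022) and Chang and Kuchibhotla (2026) study other higher-order corrections for smooth functionals.

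### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. The imaginary unit is $\mathrm i$. For complex matrices, $A^T$ is the transpose *without* conjugation, $A^*$ is the conjugate transpose, and "symmetric" means $A^T=A$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The letters $c,C$ denote positive universal constants that may change between lines.

The ranks satisfy $r_1,r_2\ge1$. We set $k=r_1+r_2<d$ and $r=\min\{r_1,r_2\}$, so that $r_1r_2\le rk\le2r_1r_2$.

## 3 What Is CW-PCA?

### 3.1 Motivation

Client $i$ holds observations $y_{i1},\dots,y_{in}$ with covariance $\Sigma_i$. Let $P_i=\Pi_g+\Pi_i$ project onto the top $k$ eigenvectors of $\Sigma_i$, where $\Pi_g=UU^T$ is the global projector and $\Pi_i$ is the local one. Put
$$Q_i=I-P_i,\qquad \bar Q=\frac1N\sum_{i=1}^NQ_i .$$
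When the local PCs are misaligned, the global subspace is the kernel of $\bar Q$. We therefore want estimates of the $Q_i$ that can be averaged without accumulating bias.

Let $w=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi)$. Then
$$|w|=2,\qquad \mathbb Ew=1,\qquad \mathbb Ew^l=0\quad(l\ge2).\tag{2}$$
Consider $\tilde S=m^{-1}\sum_jw_jy_jy_j^T$, with a Poisson$(m)$ number of independent terms. For bounded data with second moment $\Sigma$ and any matrix $A$, (2) gives
$$\mathbb E\,e^{\operatorname{Tr}(A\tilde S)}=\exp\Big(m\,\mathbb E\big[e^{w\,y^TAy/m}-1\big]\Big)=e^{\operatorname{Tr}(A\Sigma)} .$$
Thus every polynomial in the entries of $\tilde S$ is unbiased for its value at $\Sigma$. Since the weights are bounded, $\tilde S$ also concentrates at the same rate as the usual sample covariance. A spectral projector is holomorphic near $\Sigma$, and we will show that it inherits this unbiasedness up to an exponentially small error.

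### 3.2 Method

**Algorithm 1 (CW-PCA).**

1. Client $i$ independently draws $m_i\sim\text{Poisson}(n/2)$ and weights $w_{ij}$ as in (2), and forms
$$\tilde S_i=\frac2n\sum_{j\le\min\{m_i,n\}}w_{ij}\,y_{ij}y_{ij}^T .$$
2. It uploads the spectral (Riesz) projector $\tilde P_i$ of $\tilde S_i$ for the $k$ eigenvalues of largest real part. If a tie makes this undefined, or if its norm exceeds $2$, it sets $\tilde P_i=0$.
3. The server forms $\tilde Q=I-N^{-1}\sum_i\tilde P_i$. It computes orthonormal right singular vectors $F\in\mathbb C^{d\times r_1}$ for the $r_1$ smallest singular values of $\tilde Q$.
4. The server broadcasts the projector $\hat\Pi_g$ onto the top $r_1$ eigenvectors of $\operatorname{Re}(FF^*)$.
5. Client $i$ computes the projector $\hat P_i$ onto the top $k$ eigenvectors of $\operatorname{Re}\tilde P_i$. It lets $\hat\Pi_i$ project onto an $r_2$-dimensional subspace of $\operatorname{range}(\hat P_i)\cap\ker(\hat\Pi_g)$.

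The intersection in step 5 always has dimension at least $r_2$. Each upload has rank at most $k$ and so takes $O(dk)$ numbers. Unlike the algorithm of Shi and Kontar, this one shows the server an estimate of each client's whole leading eigenspace.

## 4 How Accurately Can the PCs Be Recovered?

We use the assumptions of Shi and Kontar, with a common sample size and a common local rank.

**Assumption 4.1 (Sampling).** All observations are independent, and those of each client are identically distributed. Each satisfies $\mathbb Ee^{v^Ty}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

**Assumption 4.2 (Eigengap).** For every $i$, $\lambda_k(\Sigma_i)-\lambda_{k+1}(\Sigma_i)\ge\delta$. Moreover $P_i=\Pi_g+\Pi_i$, where $\Pi_g$ and $\Pi_i$ are orthogonal projectors of ranks $r_1$ and $r_2$ with $\Pi_g\Pi_i=0$.

**Assumption 4.3 (Misalignment).** $\|N^{-1}\sum_i\Pi_i\|\le1-\theta$ for some $\theta\in(0,1)$.

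The cost of separating global from local PCs will be
$$\eta^2=\frac kN\Big(\frac{\epsilon^2}{\theta}+\frac{d\epsilon^4}{\theta^2}\Big).$$

### 4.1 Statistical error

**Theorem 1.** *There are universal constants $c_0,c_1,C>0$ with the following property. Suppose Assumptions 4.1–4.3 hold and $d\epsilon^2\le c_0$, and put $\beta=e^{-c_1/\epsilon^2}$. Then Algorithm 1 satisfies*
$$\mathbb E\|\hat\Pi_g-\Pi_g\|^2\le C\Big(\frac{d\epsilon^2}N+\beta\Big)+C\min\Big\{1,\eta^2+\frac\beta{\theta^2}\Big\},\tag{3}$$
$$\mathbb E\|\hat\Pi_g-\Pi_g\|_F^2\le Cr_1\Big(\frac{d\epsilon^2}N+\beta\Big)+Cr\min\Big\{1,\eta^2+\frac\beta{\theta^2}\Big\},\tag{4}$$
$$\mathbb E\|\hat\Pi_i-\Pi_i\|_F^2\le Cr_2d\epsilon^2+\mathbb E\|\hat\Pi_g-\Pi_g\|_F^2\qquad\text{for every }i.\tag{5}$$

The condition $d\epsilon^2\le c_0$ is the usual requirement for one client to estimate its own eigenspace. No condition links $\theta$ to the sample size. The same proof covers unequal local ranks bounded by $r_2$, with each client keeping its own number of eigenvalues. Unequal sample sizes are covered by taking $n$ to be the smallest.

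### 4.2 Minimax lower bound

Below, suprema run over all distributions satisfying Assumptions 4.1–4.3 with the given parameters. Estimators may be randomized and may use all the raw data.

**Theorem 2.** *Let $N\ge2$, $d\ge4k$, $\theta\le1/3$, $\sigma^2\ge8\delta$, and $(d+\log N)\epsilon^2\le c$ for a sufficiently small universal $c$. Every estimator satisfies*
$$\sup\mathbb E\|\hat\Pi_g-\Pi_g\|^2\ge c\Big(\frac{d\epsilon^2}N+\min\{1,\eta^2\}\Big),$$
$$\sup\mathbb E\|\hat\Pi_g-\Pi_g\|_F^2\ge c\Big(\frac{r_1d\epsilon^2}N+r\min\{1,\eta^2\}\Big),$$
$$\sup\frac1N\sum_i\mathbb E\|\hat\Pi_i-\Pi_i\|_F^2\ge c\,r_2d\epsilon^2 .$$

Shi and Kontar measure error by $L=\|\hat\Pi_g-\Pi_g\|_F^2+N^{-1}\sum_i\|\hat\Pi_i-\Pi_i\|_F^2$. The two theorems determine its optimal order.

**Corollary 3.** *Under the conditions of Theorem 2, Algorithm 1 is minimax optimal up to constants for $\Pi_g$ in both norms, and it attains*
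$$\inf\sup\mathbb EL\asymp r_2d\epsilon^2+\frac{r_1d\epsilon^2}{N}+\min\Big\{r,\ \frac{r_1r_2}{N}\Big(\frac{\epsilon^2}\theta+\frac{d\epsilon^4}{\theta^2}\Big)\Big\}.$$

*Proof.* If $\epsilon^2\log N\le c_1/2$, then $\beta\le N^{-1}e^{-c_1/(2\epsilon^2)}\le C\epsilon^4/N$. The terms of Theorem 1 that contain $\beta$ are therefore absorbed by the others. Finally, $rk\asymp r_1r_2$. ∎

For bounded ranks in this regime, the global PCs can be estimated consistently exactly when $d\epsilon^2/N\to0$ and $\theta\gg\epsilon^2\sqrt{d/N}$. The bound of Shi and Kontar requires $\theta\gg d^2\epsilon^2$.

### 4.3 Infinitely many clients

As $N\to\infty$ with $n$ fixed, only the term $\beta/\theta^2$ remains in (3). This term cannot be deleted.

**Proposition 4.** *Let $d\ge3$, $r_1=r_2=1$, $\sigma^2=9$ and $\delta=1$. If $\theta\le15^{-n}/2$ and $N\ge16\cdot15^n$, then every estimator has $\sup\mathbb E\|\hat\Pi_g-\Pi_g\|^2\ge1/16$.*

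For these parameters and $n\ge Cd$, the smallest misalignment that an unlimited number of clients can resolve is therefore $e^{-\Theta(n)}$. In particular, a restriction of the form $\log N=O(n)$ in Corollary 3 is necessary.

### 4.4 Proof sketch for Theorem 1 and key lemmas

An unbiased estimate of $\bar Q$ is not enough by itself, because the server's singular value decomposition is a second nonlinear step. We handle both steps together through a Schur complement, which is again a holomorphic function of the $\tilde S_i$.

Let $W=[U,W_2]$ hold orthonormal eigenvectors of $\bar Q$ with eigenvalues below $1/2$, and let $W_\perp$ hold the others. Since $N^{-1}\sum_i\Pi_i$ has trace $r_2$, the matrix $W_2$ has at most $2r_2$ columns. Empty blocks are ignored. For a symmetric complex $A$ with $\|A-\bar Q\|\le1/4$, define
$$G(A)=W_\perp(W_\perp^TAW_\perp)^{-1}W_\perp^T,\qquad T(A)=W-G(A)AW,\qquad H(A)=W^TA\,T(A).\tag{6}$$
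The matrix $H_0=H(\bar Q)=W^T\bar QW$ is diagonal. Its first block is zero, and its second is at least $\theta I$. Put $\Lambda=H_0+\theta I$.

For a symmetric $M$ with $\|M-\bar Q\|\le1/4$, let
$$e_0=\|\tilde Q-M\|,\qquad e_1=\|M-\bar Q\|,\qquad e_2=\big\|\Lambda^{-1/2}(H(M)-H_0)\Lambda^{-1/2}\big\|.\tag{7}$$
The first lemma is deterministic.

**Lemma 5.** *For every such $M$,*
$$\|W_\perp^TF\|\le4(e_0+e_1),\qquad\|W_2^TF\|\le20\,(e_2+e_0/\theta).$$

The second lemma supplies a suitable $M$. To prove it, we reveal the observations at Poisson times and stop each client if its matrix strays from $\Sigma_i$. By (2), every holomorphic function of the stopped process is a martingale, so only its fluctuations need to be bounded.

**Lemma 6.** *Under the conditions of Theorem 1, on an enlarged probability space there is a random symmetric $M$ with $\|M-\bar Q\|\le1/4$ such that*
$$\mathbb Ee_0^2\le Ce^{-c/\epsilon^2},\qquad\mathbb Ee_1^2\le\frac{Cd\epsilon^2}N,\qquad\mathbb Ee_2^2\le C\eta^2.\tag{8}$$
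*Also, $\mathbb E\|\tilde P_i-P_i\|^2\le Cd\epsilon^2$ for every $i$.*

Appendix A proves both lemmas and Theorem 1. Theorem 2 and Proposition 4 are proved in Appendices B and C.

## 5 Does the Same Rate Hold for JIVE?

In the JIVE model, client $i$ observes $Y_i=A_i+\sigma E_i\in\mathbb R^{d\times n}$. The $E_i$ are independent standard Gaussian matrices, and $\sigma$ is known. The deterministic matrix $A_i$ has rank $k$, and its nonzero singular values are at least $s$. Its column space has projector $P_i=\Pi_g+\Pi_i$, decomposed as in Assumption 4.2 and satisfying Assumption 4.3. For this model we define
$$\epsilon^2=\frac{\sigma^2}{s^2}+\frac{n\sigma^4}{s^4}.\tag{9}$$
Following Stefanski (1989), the client draws an independent copy $E_i'$ of $E_i$ and replaces step 1 of Algorithm 1 by
$$\tilde S_i=(Y_i+\mathrm i\sigma E_i')(Y_i+\mathrm i\sigma E_i')^T.\tag{10}$$

**Theorem 7.** *In the JIVE model:*

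*(a) If $d\epsilon^2\le c_0$, the modified algorithm satisfies (3)–(5).*

*(b) If $N\ge2$, $d\ge4k$, $\theta\le1/3$ and $(d+\log N)\sigma^2/s^2\le c$, the lower bounds of Theorem 2 hold with $\sigma/s$ in place of $\epsilon$.*

The proof is in Appendix D. Part (a) needs no bound on the condition numbers of the $A_i$. For $N=2$ it recovers the equal-strength rate of Song, Yang and Ma (2026). When the hypotheses of both parts hold, they match whenever $s^2\gtrsim n\sigma^2$, and in particular whenever $n=O(d)$.

In contrast with Proposition 4, known Gaussian noise leaves no error floor at all for bounded signals.

**Proposition 8.** *In the JIVE model, suppose $\|A_i\|\le\bar s$ for all $i$. At every noise level, some estimator has $\mathbb E\|\hat\Pi_g-\Pi_g\|^2\le K/(N\theta^2)$, where $K$ depends only on $d,n,k,s,\bar s,\sigma$.*

*Proof.* Let $\chi_j(Z)$ be the $j$th elementary symmetric function of the eigenvalues of $Z$, and put
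$$\Psi(Z)=\sum_{j=0}^k(-1)^j\chi_{k-j}(Z)Z^j .$$
This is a polynomial in the entries of $Z$. Evaluating on eigenvectors gives $\Psi(A_iA_i^T)=\chi_k(A_iA_i^T)\,Q_i$.

The entries of $E_i+\mathrm iE_i'$ are independent and rotation invariant, so every nonconstant monomial in them has mean zero. Hence $\hat B=N^{-1}\sum_i\operatorname{Re}\Psi(\tilde S_i)$ is unbiased for $B=N^{-1}\sum_i\chi_k(A_iA_i^T)Q_i$. The summands are independent with bounded second moments, so $\mathbb E\|\hat B-B\|_F^2=O(1/N)$.

The kernel of $B$ is the global subspace, and its other eigenvalues are at least $s^{2k}\theta$. Let $\hat U$ hold the singular vectors of $\hat B$ for its $r_1$ smallest singular values. Then $\|\hat B\hat U\|\le\|\hat BU\|\le\|\hat B-B\|$, and so
$$s^{2k}\theta\,\|\hat U\hat U^T-\Pi_g\|\le\|B\hat U\|\le2\|\hat B-B\|.\qquad∎$$

## 6 Conclusion

Complex weights reduce the bias of spectral aggregation to an exponentially small term. This yields the minimax rate of personalized PCA when each client can estimate its own eigenspace and $\log N\le c/\epsilon^2$.

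Several cases remain open. We do not give the sharp rate for $d\epsilon^2\gg1$, for $\log N\gg\epsilon^{-2}$, or for clients of very different sizes. In JIVE with $s^2\ll n\sigma^2$, our upper and lower bounds differ. Our results also do not decide how close the original estimator of Shi and Kontar comes to the optimal rate.

## Appendix A. Proof of Theorem 1

Put $\kappa=\sigma^2/\delta=\epsilon\sqrt n$. Since $\delta\le\|\Sigma_i\|\le\sigma^2$, we have $\kappa\ge1$. Together with $d\epsilon^2\le c_0$, this gives
$$d/c_0\le\epsilon^{-2}\le n,\qquad1\le\kappa\le\sqrt n .$$
Facts (F1)–(F5) and Lemmas 10 and 11 are stated in Appendix E.

### A.1 The Schur complement and Lemma 5

Let $A$ be as in (6). Since $W_\perp^T\bar QW_\perp\succeq I/2$ and $W_\perp^T\bar QW=0$,
$$\|G\|\le4,\qquad\|T-W\|\le4\|A-\bar Q\|,\qquad\|T\|\le2.\tag{11}$$
The matrix $T$ is the unique solution of $W^TT=I$ and $W_\perp^TAT=0$. Consequently
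$$AT=WH,\qquad H=T^TAT=H^T,\qquad T^TA=HW^T.\tag{12}$$
Let $A'=A+E$ be another such matrix, with associated $G',T',H'$. Uniqueness gives $T'=T-G'ET$. By (12), $H'=T^TA'T'$ and $H=T^TAT'$. Therefore
$$H'-H=T^TET-T^TEG'ET.\tag{13}$$

*Proof of Lemma 5.* By the Courant–Fischer theorem, $\|\tilde QF\|\le\|\tilde QU\|\le e_0+e_1$. Hence $\|W_\perp^TF\|\le2\|\bar QF\|\le4(e_0+e_1)$.

For the second bound we may assume $e_2\le1/4$, since it is trivial otherwise. Write $H=H(M)$ and $\Lambda=\operatorname{diag}(\theta I,\Lambda_2)$ in blocks corresponding to $[U,W_2]$. The second block of $\Lambda^{-1/2}H_0\Lambda^{-1/2}$ is at least $I/2$. Thus
$$\|H_{11}\|\le\theta e_2,\qquad\|\Lambda_2^{-1/2}H_{21}\|\le\sqrt\theta\,e_2,\qquad\|\Lambda_2^{1/2}H_{22}^{-1}\Lambda_2^{1/2}\|\le4 .$$
With $K=H_{22}^{-1}H_{21}$, it follows that
$$\|H_{22}^{-1}\|\le4/\theta,\qquad\|K\|\le4e_2,\qquad\|H_{11}-H_{12}K\|\le\theta e_2+4\theta e_2^2\le2\theta e_2 .$$

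Let $B=T(M)\binom{I}{-K}$. Then $U^TB=I$, so $\|Bz\|\ge\|z\|$ for all $z$. By (12), $MB=U(H_{11}-H_{12}K)$. Applying Courant–Fischer to the range of $B$ gives $\|\tilde QF\|\le2\theta e_2+e_0$, and hence $\|MF\|\le2(\theta e_2+e_0)$.

By (11) and (12), $\|HW^TF\|=\|T^TMF\|\le4(\theta e_2+e_0)$. The second block row of $HW^TF$ is $H_{22}(KU^TF+W_2^TF)$. Therefore $\|W_2^TF\|\le16(e_2+e_0/\theta)+4e_2$. ∎

### A.2 Spectral projectors of complex matrices

Fix a client $i$, and let $\gamma$ be the midpoint of $\lambda_k(\Sigma_i)$ and $\lambda_{k+1}(\Sigma_i)$. For symmetric $Z$ with $\|Z-\Sigma_i\|<\delta/4$ and real $\omega$, put $R_Z(\omega)=((\gamma+\mathrm i\omega)I-Z)^{-1}$. A Neumann series gives
$$\|R_Z(\omega)\|\le2(\delta^2/4+\omega^2)^{-1/2}.$$
The square of the right side has integral $8\pi/\delta$.

By continuity, exactly $k$ eigenvalues of $Z$ have real part above $\gamma$. Let $\mathcal Q_i(Z)$ be the Riesz projector for the other eigenvalues. It is symmetric, idempotent and holomorphic in $Z$, and $\mathcal Q_i(\Sigma_i)=Q_i$. Integrating the resolvent identity around a large left half-disc gives
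$$\mathcal Q_i(Z')-\mathcal Q_i(Z)=\frac1{2\pi}\int_{\mathbb R}R_{Z'}(Z'-Z)R_Z\,d\omega,\qquad\|\mathcal Q_i(Z')-\mathcal Q_i(Z)\|\le\frac4\delta\|Z'-Z\|.\tag{14}$$

We next bound the effect of one observation. Set
$$m=n/2,\qquad\rho=1/100,\qquad b=\rho m\delta/2,\qquad X(y)=yy^T\mathbf 1\{\|y\|^2\le b\}.$$
Suppose $\|Z-\Sigma_i\|\le\rho\delta$ and $|w|\le2$. Put $Z'=Z+wX(y)/m$ and $\Delta=\mathcal Q_i(Z')-\mathcal Q_i(Z)$. Then $\|Z'-Z\|\le\rho\delta$.

If $\|y\|^2>b$, then $\Delta=0$. Otherwise $R_{Z'}y=R_Zy/(1-wy^TR_Zy/m)$, and so
$$\Delta=\frac w{2\pi m}\int_{\mathbb R}\frac{R_Zyy^TR_Z}{1-wy^TR_Zy/m}\,d\omega,\qquad\Big|\frac wm\,y^TR_Zy\Big|\le4\rho .$$
For $x\in\mathbb C^d$, define $g_x=\big(m^{-1}\int|y^TR_Zx|^2d\omega\big)^{1/2}$. By Cauchy–Schwarz,
$$|x^T\Delta x'|\le g_xg_{x'},\qquad\|\Delta x\|^2\le\frac{C\|y\|^2}{n\delta}\,g_x^2.\tag{15}$$

Now let $y$ be an observation of client $i$, with $Z,x,x'$ fixed. Fact (F2) and the triangle inequality in $\psi_1$ give $\|g_x^2\|_{\psi_1}\le C\kappa\|x\|^2/n$. Hence
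$$\|g_xg_{x'}\|_{\psi_1}\le C\kappa\|x\|\|x'\|/n.\tag{16}$$

Both $\mathcal Q_i(Z)$ and $\mathcal Q_i(Z)+\Delta$ are idempotent, so $\Delta=\mathcal Q_i(Z)\Delta+\Delta\mathcal Q_i(Z)+\Delta^2$. With $q=\mathcal Q_i(Z)x$, this yields
$$|x^T\Delta x|\le2g_qg_x+\|\Delta x\|^2.\tag{17}$$
This improves on (15) when $x$ is close to the client's leading eigenspace.

### A.3 The martingale

Extend each client's pairs $(w_{ij},y_{ij})$ to an infinite i.i.d. sequence. Attach the $j$th pair to the $j$th arrival time $t_{ij}$ of an independent Poisson process of rate $m$. We take $m_i$ to be the number of arrivals in $[0,1]$.

Let $\Sigma_i'=\mathbb EX(y_{i1})$, and consider
$$\Sigma_i+\frac1m\sum_{t_{ij}\le t}w_{ij}X(y_{ij})-t\,\Sigma_i',\qquad0\le t\le1 .$$
Let $\tau_i$ be the first time that this process is at distance at least $\rho\delta$ from $\Sigma_i$, with $\tau_i=\infty$ if there is none. Let $Z_i(t)$ be the process stopped at $\tau_i$, and let $Z=(Z_1,\dots,Z_N)$. Then $\|Z_i(t)-\Sigma_i\|\le2\rho\delta$ always, and $\|Z_i(t-)-\Sigma_i\|\le\rho\delta$ for $t\le\tau_i$.

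For bounded predictable integrands $J_i(t,w,y)$, define the compensated sum
$$\mathcal I_t(J)=\sum_{i=1}^N\Big[\sum_{t_{ij}\le t}J_i(t_{ij},w_{ij},y_{ij})-m\int_0^t\mathbb E_{w,y}J_i(t',w,y)\,dt'\Big].$$
Both $\mathbb E_{w,y}$ and $\|J_i(t)\|_{\psi_1}$ refer to a fresh pair from client $i$, with the past held fixed.

**Lemma 9.** *Let $f$ be holomorphic on a neighborhood of the product of the balls $\|Z_i-\Sigma_i\|\le2\rho\delta$ of symmetric matrices. For $t\le\tau_i$, let $J_i(t,w,y)$ be the change in $f(Z(t-))$ when $wX(y)/m$ is added to its $i$th argument. Set $J_i=0$ for $t>\tau_i$. Then*
$$f(Z(t))-f(Z(0))=\mathcal I_t(J).$$

*Proof.* Each path has finitely many jumps. The left side is the sum of the jumps of $f(Z)$ minus
$$\sum_i\int_0^{\min\{t,\tau_i\}}\partial_if(Z(t'))[\Sigma_i']\,dt' .$$
For $t\le\tau_i$, the map $w\mapsto J_i(t,w,y)$ is holomorphic near the disc $|w|\le2$ and vanishes at $0$. By (2), averaging its power series over $w$ leaves only the linear coefficient $\partial_if[X(y)]/m$. Thus $m\,\mathbb E_{w,y}J_i=\partial_if[\Sigma_i']$, and the drift equals the compensator. ∎

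### A.4 Proof of Lemma 6

Define
$$M(t)=\frac1N\sum_i\mathcal Q_i(Z_i(t)),\qquad D_i=\sup_{t\le1}\frac{\|Z_i(t)-\Sigma_i\|}\delta,\qquad\bar D^2=\frac1N\sum_iD_i^2,$$
and take $M=M(1)$. By (14), $\|M(t)-\bar Q\|\le4\bar D\le8\rho<1/4$. In particular, Lemma 9 applies to the entries of $M(t)$ and of $H(M(t))$.

**Step 1: a single client.** Take $f=a^TZ_ia$ for a real unit vector $a$. Its integrand has $\psi_1$ norm at most $C\sigma^2/n$. Lemma 10 and (F1) give
$$\mathbb P\big(D_i>C\kappa(\sqrt{u/n}+u/n)\big)\le e^{-u}\qquad(u\ge d).$$
For $u>n$ we have $\epsilon\sqrt u\ge1\ge D_i$. Therefore
$$\mathbb P(D_i>C\epsilon\sqrt u)\le e^{-u}\qquad(u\ge d).\tag{18}$$
Taking $u=c/\epsilon^2$ shows that $\mathbb P(\tau_i\le1)\le e^{-c/\epsilon^2}$. Inequality (18) also gives $\|D_i^2\|_{\psi_1}\le Cd\epsilon^2$. By the triangle inequality in $\psi_1$,
$$\mathbb P(\bar D^2>Cvd\epsilon^2)\le2e^{-v}\qquad(v\ge1).\tag{19}$$

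**Step 2: the bound on $e_0$.** We have $n/\kappa=\sqrt n/\epsilon\ge\max\{\sqrt n,\epsilon^{-2}\}$. By (F2), $\mathbb P(\|y\|^2>b)\le e^{-cn/\kappa}$. Consequently
$$n\,\mathbb P(\|y\|^2>b)\le Ce^{-c/\epsilon^2},\qquad\frac{\|\Sigma_i-\Sigma_i'\|}\delta\le C\kappa\,\mathbb P(\|y\|^2>b)^{1/2}\le Ce^{-c/\epsilon^2}.$$
Also $\mathbb P(m_i>n)\le e^{-cn}$. Thus, outside an event of probability $Ce^{-c/\epsilon^2}$, we have $m_i\le n$ and $\tau_i>1$, and none of the client's $n$ observations is truncated.

In that case $\tilde S_i=Z_i(1)-(\Sigma_i-\Sigma_i')$. For small $c_0$ this matrix is within $2\rho\delta$ of $\Sigma_i$, so $I-\tilde P_i=\mathcal Q_i(\tilde S_i)$. In all cases, $\tilde P_i$ and $\mathcal Q_i(Z_i(1))$ have norm at most $2$. Hence (14) gives
$$\mathbb E\|I-\tilde P_i-\mathcal Q_i(Z_i(1))\|^2\le Ce^{-c/\epsilon^2}.\tag{20}$$
Averaging over $i$ bounds $\mathbb Ee_0^2$. Combining (20) with (14) and (18) gives $\mathbb E\|\tilde P_i-P_i\|^2\le Cd\epsilon^2$.

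**Step 3: the bound on $e_1$.** Apply Lemma 9 to $a^TM(t)a$ for a real unit vector $a$. By (15) and (16),
$$\sum_i\|J_i(t)\|_{\psi_1}^2\le\frac{C\kappa^2}{Nn^2}.$$
Use Lemma 10 with $u=Cdv$, then (F1) and $d\le n$. This gives $\mathbb P(e_1>Cv\epsilon\sqrt{d/N})\le e^{-v}$ for $v\ge1$. Integrating yields $\mathbb Ee_1^2\le Cd\epsilon^2/N$.

**Step 4: the bound on $e_2$.** Lemma 9, applied entrywise, gives
$$\Lambda^{-1/2}(H(M)-H_0)\Lambda^{-1/2}=\mathcal I_1(\mathbf J),$$
where the $\mathbf J_i$ are symmetric matrices of size at most $2k$. Split $\mathbf J=\mathbf J'+\mathbf J''$, with $\mathbf J'=\mathbf J\,\mathbf 1\{\|y\|^2\le C_1\sigma^2\sqrt{nd}\}$ and $C_1$ as in (F2).

*Large observations.* By (11), (13) and (14), $\|\mathbf J_i\|\le C/(N\theta)$. The $L^2$ isometry for compensated Poisson integrals and (F2) give
$$\mathbb E\|\mathcal I_1(\mathbf J'')\|_F^2\le Nm\cdot\frac{Ck}{N^2\theta^2}\,e^{-\sqrt{nd}}\le\frac{Ck}{N\theta^2n^2}\le C\eta^2 .$$
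The last step uses $\epsilon^4\ge n^{-2}$.

*Small observations.* Fix a real unit vector $a_0$ and let $a=\Lambda^{-1/2}a_0$. Then $\|a\|^2\le1/\theta$ and $a^TH_0a\le1$. Define the predictable vectors
$$x=T(M(t-))\,a,\qquad q_i=\mathcal Q_i(Z_i(t-))\,x .$$
By (11) and (14), $\|x\|\le2/\sqrt\theta$ and $\|q_i\|\le\|Q_iWa\|+C(D_i+\bar D)/\sqrt\theta$. Since $N^{-1}\sum_i\|Q_iWa\|^2=a^TH_0a\le1$,
$$\frac1N\sum_i\|q_i\|^2\le C\Big(1+\frac{\bar D^2}\theta\Big).\tag{21}$$

Apply (13) with $E=\Delta/N$, followed by (17) and (15). On the support of $\mathbf J'$ we have $\|y\|^2/(n\delta)\le C_1\epsilon\sqrt d$, so there
$$|a_0^T\mathbf J_i'a_0|\le\frac{|x^T\Delta x|}N+\frac{4\|\Delta x\|^2}{N^2}\le\frac CN\big(g_{q_i}g_x+\epsilon\sqrt d\,g_x^2\big).$$
By (16), (21) and $\kappa^2=n\epsilon^2$,
$$\sum_i\|a_0^T\mathbf J_i'(t)a_0\|_{\psi_1}^2\le\frac{C\epsilon^2}{Nn}\Big(\frac1\theta+\frac{\bar D^2+d\epsilon^2}{\theta^2}\Big).$$
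Outside the event in (19), the right side is at most $Cv\eta^2/(kn)$, for all $t$ and $a_0$ simultaneously. Lemma 10 with $u=Ckv$, together with (F1) and $k\le n$, now gives
$$\mathbb P\big(\|\mathcal I_1(\mathbf J')\|>Cv^{3/2}\eta\big)\le3e^{-v}\qquad(v\ge1).$$
Integrating and adding the two parts proves $\mathbb Ee_2^2\le C\eta^2$. ∎

### A.5 Completing the proof of Theorem 1

The orthogonal projectors $FF^*$ and $\Pi_g$ have the same rank, and $W_2^TF$ has rank at most $2r$. Hence
$$\|FF^*-\Pi_g\|=\|(I-\Pi_g)F\|\le\|W_\perp^TF\|+\|W_2^TF\|,$$
$$\|FF^*-\Pi_g\|_F^2=2\|(I-\Pi_g)F\|_F^2\le2r_1\|W_\perp^TF\|^2+4r\|W_2^TF\|^2 .$$
Also $\|W_2^TF\|\le1$. Lemmas 5 and 6 and (F3) now give (3) and (4).

Let $\hat V_i$ be an orthonormal basis for the range of $\hat\Pi_i$. It satisfies $\hat P_i\hat V_i=\hat V_i$ and $\hat\Pi_g\hat V_i=0$. Therefore
$$\|\hat\Pi_i-\Pi_i\|_F^2=2\|Q_i\hat V_i\|_F^2+2\|\Pi_g\hat V_i\|_F^2\le2r_2\|\hat P_i-P_i\|^2+\|\hat\Pi_g-\Pi_g\|_F^2 .$$
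By (F3), $\|\hat P_i-P_i\|\le2\|\tilde P_i-P_i\|$. The last claim of Lemma 6 gives (5). ∎

## Appendix B. Proof of Theorem 2

We use four families, one for each term. The first two are standard (cf. Cai, Ma and Wu, 2013). The last two follow the geometric ideas of Yang and Ma (2025) and Song, Yang and Ma (2026).

Each family is indexed by a packing from Lemma 11 with parameters $p,q,\alpha$. If all pairwise Kullback–Leibler (KL) divergences are at most $pq\log2$, then (F5) applies. With probability at least $1/2$ under the uniform prior, the squared error is then at least $c\alpha^2$ in operator norm. The same holds with $c\alpha^2\min\{p,q\}$ in Frobenius norm.

Put $\lambda=\sigma^2/8$ and $\lambda'=\lambda+\delta\le\sigma^2/4$. In the first three families, client $i$ samples from $\mathcal N(0,\lambda I+\delta P_i)$. The KL divergence between two such samples is
$$\frac{n\delta^2}{4\lambda\lambda'}\|P_i-P_i'\|_F^2\le\frac{16}{\epsilon^2}\|P_i-P_i'\|_F^2.\tag{22}$$

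**Family 1: local PCs.** Fix $U$ and two mutually orthogonal subspaces of $U^\perp$, each of dimension $\lfloor(d-r_1)/2\rfloor$. Odd clients take their local PCs in the first subspace and even clients in the second. Assumption 4.3 holds because $\lceil N/2\rceil/N\le2/3$.

Draw the local subspaces independently from packings with $p=r_2$, $q=\lfloor(d-r_1)/2\rfloor-r_2\ge d/4$ and $\alpha^2=cd\epsilon^2$. The other clients' data are independent of client $i$'s subspace and data. By (22), the Bayes risk for each $\Pi_i$ is at least $cr_2d\epsilon^2$.

**Family 2: global PCs.** Give the odd and even clients two fixed orthogonal local subspaces, and let $U$ vary in their complement. Take $p=r_1$, $q=d-r_1-2r_2\ge d/2$ and $\alpha^2=cd\epsilon^2/N$. Summing (22) over clients verifies the KL condition. This gives the terms $d\epsilon^2/N$ and $r_1d\epsilon^2/N$.

**Family 3: a known direction of misalignment.** Let $O=[U,V]$ range over a packing of orthogonal $k\times k$ matrices with $p=r_1$ and $q=r_2$. Embed it in the first $k$ coordinates. Fix $E\in\mathbb R^{d\times r_2}$ with orthonormal columns supported on the other coordinates.

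Let $\cos\phi=1-3\theta$. Take the local basis $V_i=V$ for odd $i$ and $V_i=V\cos\phi+E\sin\phi$ for even $i$. An odd and an even client satisfy $\|\Pi_i+\Pi_j\|=1+\|V_i^TV_j\|=2-3\theta$. There are at least $N/3$ disjoint such pairs, so Assumption 4.3 holds.

Since $UU^T+VV^T$ does not depend on $O$, we have $\|P_i-P_i'\|_F\le4\sin\phi\,\|V-V'\|_F$. Also $\sin^2\phi\le6\theta$. The total KL divergence is thus at most $CN\theta\alpha^2r/\epsilon^2$. As $rk\le2r_1r_2$, we may take
$$\alpha^2=c\min\Big\{1,\frac{k\epsilon^2}{N\theta}\Big\}.$$

**Family 4: hidden directions of misalignment.** If $\theta>d\epsilon^2$, Family 3 already gives the order $\min\{1,\eta^2\}$. So assume $\theta\le d\epsilon^2$.

Keep $O=[U,V]$ as above. Draw independent matrices $\Gamma_i\in\mathbb R^{(d-k)\times r_2}$ with i.i.d. $\mathcal N(0,\nu^2)$ entries, where $\nu^2=C_2\theta/(\kappa^2d)$ and $C_2$ is a large constant. Client $i$ observes copies of $y=(x,z)$, where
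$$x\sim\mathcal N(0,\lambda'I_k),\qquad z\mid x\sim\mathcal N(\Gamma_iV^Tx,\ \lambda I_{d-k}).$$

*The assumptions hold with probability at least $0.9$.* We have $\kappa\nu\le\sqrt{C_2}\,\epsilon$. By (F4), with probability at least $0.95$,
$$\max_i\kappa\|\Gamma_i\|\le C\sqrt{C_2}\,\epsilon\sqrt{d+\log N}\le1,$$
provided the constant in the theorem is small relative to $C_2$. Work on this event.

Let $\varsigma$ be a singular value of $\Gamma_i$, with left and right singular vectors $\ell$ and $v$. The plane spanned by $(Vv,0)$ and $(0,\ell)$ is invariant under $\Sigma_i$, which acts on it as
$$\begin{pmatrix}\lambda'&\lambda'\varsigma\\\lambda'\varsigma&\lambda+\lambda'\varsigma^2\end{pmatrix}.$$
The larger eigenvalue lies in $[\lambda',\sigma^2]$. The determinant is $\lambda\lambda'$, so the smaller eigenvalue is at most $\lambda$. On the range of $U$ the eigenvalue is $\lambda'$, and on the remaining space it is $\lambda$. Thus Assumptions 4.1 and 4.2 hold with $\Pi_g=UU^T$.

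The local PC in this plane is $(Vv\cos\phi,\ \ell\sin\phi)$, where
$$\tan2\phi=\frac{2\lambda'\varsigma}{\delta-\lambda'\varsigma^2}\in[\kappa\varsigma/4,\ 1].$$
Hence $\sin\phi\ge c\kappa\varsigma$. The lower block of the local basis $V_i$ therefore has the form $\Gamma_iK_i$ with $s_{\min}(K_i)\ge c\kappa$. For unit vectors $a,a'$ and $i\ne j$,
$$2-2a^TV_i^TV_ja'=\|V_ia-V_ja'\|^2\ge c\kappa^2s_{\min}([\Gamma_i,\Gamma_j])^2 .$$

By (F4) and Markov's inequality, $s_{\min}([\Gamma_i,\Gamma_j])\ge c\nu\sqrt d$ with probability at least $0.99$. Call such a pair good. For large $C_2$, a good pair has $\|V_i^TV_j\|\le1-6\theta$. By Markov's inequality again, with probability at least $0.98$, at least half of $\lfloor N/2\rfloor$ fixed disjoint pairs are good. Then $\|\sum_i\Pi_i\|\le N-(N/6)\cdot6\theta$, which is Assumption 4.3.

*The divergence.* Integrate out the $\Gamma_i$ under their unconditioned Gaussian law. Let $X\in\mathbb R^{k\times n}$ collect one client's vectors $x$. Its law does not depend on $O$. Given $X$, the $d-k$ rows of the matrix of vectors $z$ are i.i.d. centered Gaussian with covariance
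$$\Upsilon_V=\lambda I_n+\nu^2X^TVV^TX .$$
For two covariances $\Upsilon,\Upsilon'\succeq\lambda I$, the sum of the two KL divergences is
$$\tfrac12\operatorname{Tr}\big(\Upsilon'^{-1}(\Upsilon-\Upsilon')\Upsilon^{-1}(\Upsilon-\Upsilon')\big)\le\frac{\|\Upsilon-\Upsilon'\|_F^2}{2\lambda^2}.$$
The matrix $\Xi=VV^T-V'V'^T$ has trace zero, so $\mathbb E\|X^T\Xi X\|_F^2=\lambda'^2n(n+1)\|\Xi\|_F^2$. The total divergence is therefore at most
$$CNd\,\nu^4n^2\|\Xi\|_F^2\le\frac{CN\theta^2}{d\epsilon^4}\,\alpha^2r .$$
We may take $\alpha^2=c\min\{1,\ kd\epsilon^4/(N\theta^2)\}$.

With probability at least $1/2-1/10$, the assumptions hold and the error is as large as stated at the start of this appendix. This bounds the supremum over admissible distributions from below.

The suprema dominate the bound from each family, and hence their average. This proves Theorem 2. ∎

## Appendix C. Proof of Proposition 4

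Let $\mathcal D_{\pm1}=\mathcal N(0,\operatorname{diag}(5\pm4,\,5\mp4,\,3,\,1,\dots,1))$. For $|t|\le1$, define the mixture
$$\mathcal D_t=\tfrac{1+t}2\mathcal D_1+\tfrac{1-t}2\mathcal D_{-1}.$$
Each $\mathcal D_t$ is sub-Gaussian with $\sigma^2=9$. Let $u_1,u_2,u_3$ be the first three coordinate vectors. The leading two-dimensional eigenspace is spanned by $u_1,u_2$ when $|t|\le1/4$, by $u_1,u_3$ when $t=1$, and by $u_2,u_3$ when $t=-1$. In these cases the eigengap is at least $1$.

The measure $\mathcal D_t^{\otimes n}$ is a polynomial in $t$ of degree at most $n$. Let $\ell_j$ be the Lagrange polynomials for the nodes $t_j=-1/4+j/(2n)$, $0\le j\le n$, and put $a_j=\ell_j(1)-\ell_j(-1)$. Then
$$\mathcal D_1^{\otimes n}-\mathcal D_{-1}^{\otimes n}=\sum_ja_j\mathcal D_{t_j}^{\otimes n},\qquad\sum_ja_j=0,\qquad\sum_ja_jt_j=2.\tag{23}$$
Moreover,
$$\sum_j|\ell_j(\pm1)|\le\sum_j\frac{(5n/2)^n}{j!\,(n-j)!}\le(5e)^n .$$
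Write $a_j^\pm$ for the positive and negative parts. Then $K=1+\sum_ja_j^+=1+\sum_ja_j^-$ lies in $[2,15^n]$.

Let $\pi_+$ put mass $1/K$ at $1$ and mass $a_j^-/K$ at $t_j$. Let $\pi_-$ put mass $1/K$ at $-1$ and mass $a_j^+/K$ at $t_j$. Draw each client's parameter independently from one of these priors. By (23), the data have exactly the same law in both cases.

Under $\pi_+$ the global PC is $u_1$, and under $\pi_-$ it is $u_2$. Let $\hat p$ be the fraction of clients whose local PC is $u_3$. The misalignment equals $\min\{\hat p,1-\hat p\}$. By Chebyshev's inequality, $|\hat p-1/K|\le1/(2K)$ with probability at least $1-4K/N\ge3/4$. On that event, the misalignment is at least $1/(2K)\ge\theta$.

Since $\|u_1u_1^T-u_2u_2^T\|=1$, under one of the priors the error is at least $1/2$ with probability at least $1/2$. With probability at least $1/4$, the assumptions also hold. The worst-case risk is therefore at least $1/16$. ∎

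## Appendix D. Proof of Theorem 7

### D.1 Upper bound

Lemma 5 and Section A.5 do not depend on the sampling model. It suffices to prove the conclusions of Lemma 6. Rescale so that $\sigma=1$, and note that $d/c_0\le\epsilon^{-2}\le s^2$.

**Projectors.** Put $\Sigma_i=A_iA_i^T$, $\Omega_i=(\Sigma_i+s^2I)^{-1/2}$ and $|Z|_i=\|\Omega_iZ\Omega_i\|$. Suppose $|z|\ge s^2/2$ and $\operatorname{Re}z\le s^2/2$. Every eigenvalue $\lambda$ of $\Sigma_i$ then satisfies $|z-\lambda|/(\lambda+s^2)\ge1/4$. For symmetric $Z$ with $|Z-\Sigma_i|_i<1/8$, it follows that
$$(zI-Z)^{-1}=\Omega_i\tilde R\,\Omega_i,\qquad\|\tilde R\|\le8.\tag{24}$$
By continuity, $d-k$ eigenvalues of $Z$ lie in $|z|<s^2/2$, and the other $k$ have real part above $s^2/2$. Define
$$\mathcal Q_i(Z)=\frac1{2\pi\mathrm i}\oint_{|z|=s^2/2}(zI-Z)^{-1}dz .$$
The resolvent identity and (24) give $\|\mathcal Q_i(Z)-Q_i\|\le32\,|Z-\Sigma_i|_i$.

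**The process.** Let $B_i(t)$ have independent standard Brownian motions as the real and imaginary parts of its entries, with $B_i(1)=E_i+\mathrm iE_i'$. Put $Y_i(t)=A_i+B_i(t)$ and $Z_i(t)=Y_i(t)Y_i(t)^T$. Stop client $i$ at the first time $\tau_i$ when either $|Z_i-\Sigma_i|_i=1/400$ or $\|B_i\|=C_3(\sqrt n+s)$. Up to that time,
$$\|\Omega_i\|\le1/s,\qquad\|Y_i(t)^T\Omega_i\|\le1+\|B_i(t)\|/s\le Cs\epsilon.\tag{25}$$
For the stopped processes, let $D_i=\sup_{t\le1}|Z_i(t)-\Sigma_i|_i$. Define $M(t)$, $M$ and $\bar D$ as in Section A.4. Then $\|M(t)-\bar Q\|\le32\bar D\le0.08$.

Holomorphic functions are harmonic in each complex coordinate. By Itô's formula, a holomorphic function $f$ of the stopped matrices $B_i$ is therefore a local martingale. Its real and imaginary parts have quadratic variation $\int\mathcal V_t\,dt$, where $\mathcal V_t=\sum_i\mathbf 1\{t\le\tau_i\}\|\nabla_{B_i}f\|_F^2$. The exponential martingale inequality gives
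$$\mathbb P\Big(\sup_{t\le1}|f_t-f_0|>2\alpha\sqrt u,\ \ \sup_{t\le1}\mathcal V_t\le\alpha^2\Big)\le4e^{-u}.\tag{26}$$

**Single clients and $e_0$.** For a real unit vector $a$, (25) shows that the gradient of $a^T\Omega_iZ_i\Omega_ia$ has norm at most $C\epsilon$. Thus (26) and (F1) give (18), and hence (19).

Next apply (26) to the bilinear forms of $B_i$ over a pair of $1/4$-nets, which have at most $9^{d+n}$ pairs of points. For large $C_3$, the second stopping condition is met by time $1$ with probability at most $e^{-s^2}$. Together with (18), this gives $\mathbb P(\tau_i\le1)\le2e^{-c/\epsilon^2}$.

When $\tau_i>1$, we have $I-\tilde P_i=\mathcal Q_i(Z_i(1))$ exactly. This proves (20), and with it the bounds on $e_0$ and $\tilde P_i-P_i$.

**The bounds on $e_1$ and $e_2$.** Write $R=(zI-Z_i)^{-1}$. The derivative of $\mathcal Q_i(Z_i)$ in a direction $\dot B$ is
$$\dot{\mathcal Q}_i=\frac1{2\pi\mathrm i}\oint R\,(\dot BY_i(t)^T+Y_i(t)\dot B^T)\,R\,dz .$$
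By (24) and (25), $\|\dot{\mathcal Q}_i\|\le C\epsilon\|\dot B\|_F$. For $f=a^TM(t)a$ with $\|a\|=1$, we get $\mathcal V_t\le C\epsilon^2/N$. Then (26) and (F1) give $\mathbb Ee_1^2\le Cd\epsilon^2/N$.

Finally, take $f=a^TH(M(t))a$, with $a,x,q_i$ as in Step 4 of Section A.4. By (13) and the derivative of $\mathcal Q_i^2=\mathcal Q_i$, the derivative of $f$ with respect to $B_i$ is
$$N^{-1}x^T\dot{\mathcal Q}_ix=2N^{-1}q_i^T\dot{\mathcal Q}_ix .$$
Inequality (21) remains valid, since it used only (11) and $\|\mathcal Q_i(Z_i)-Q_i\|\le CD_i$. Hence
$$\mathcal V_t\le\frac{C\epsilon^2}{N\theta}\Big(1+\frac{\bar D^2}\theta\Big).$$
Outside the event in (19), this is at most $Cv\eta^2/k$. Inequality (26) with $u=Ckv$ and (F1) give $\mathbb P(e_2>Cv\eta)\le3e^{-v}$. Thus $\mathbb Ee_2^2\le C\eta^2$. ∎

### D.2 Lower bound

Put $\epsilon_0=\sigma/s$. Take $A_i=s[\Phi_i,0]$, where $\Phi_i\in\mathbb R^{d\times k}$ has $s_{\min}(\Phi_i)\ge1$. For deterministic signals, the KL divergence is $\sum_i\|\Phi_i-\Phi_i'\|_F^2/(2\epsilon_0^2)$. We reuse the families of Appendix B with $\epsilon_0$ in place of $\epsilon$.

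In Families 1 and 2, take $\Phi_i=[U,V_i]$, with the varying basis given by the first $p$ columns of the packing matrix. In Family 3, take $\Phi_i=[U,V_i]O^T$, which satisfies $\|\Phi_i-\Phi_i'\|_F\le3\sin\phi\,\|V-V'\|_F$. The KL bounds of Appendix B hold in all three cases.

In Family 4, where $\theta\le d\epsilon_0^2$, take $\nu^2=C_2\theta/d$ and
$$\Phi_i=\begin{pmatrix}I_k\\\Gamma_iV^T\end{pmatrix}.$$
With probability at least $0.95$, all $\|\Gamma_i\|\le1$. The local directions are $(Vv\cos\phi,\ \ell\sin\phi)$ with $\tan\phi=\varsigma$, so $\sin\phi\ge\varsigma/\sqrt2$. The verification of misalignment in Appendix B then applies with $\kappa=1$.

After integrating out $\Gamma_i$, only the lower-left block of $Y_i$ depends on $O$. It is independent of the other blocks, and its rows are i.i.d. $\mathcal N(0,\sigma^2I_k+s^2\nu^2VV^T)$. The total divergence is at most
$$\frac{Nd\,\nu^4\|\Xi\|_F^2}{\epsilon_0^4}\le\frac{CN\theta^2}{d\epsilon_0^4}\,\alpha^2r .$$
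The same choices of $\alpha$ complete the proof. ∎

## Appendix E. Auxiliary Lemmas

We use the following standard facts. See Vershynin (2018) for (F1), (F2) and the first part of (F4), and Ikeda and Watanabe (1989) for the stochastic calculus.

**(F1)** There is a set of at most $9^p$ real unit vectors $a$ such that $\|A\|\le4\max_a|a^TAa|$ for every symmetric $A\in\mathbb C^{p\times p}$. This is the usual net bound, applied to $\operatorname{Re}A$ and $\operatorname{Im}A$.

**(F2)** Under Assumption 4.1, $\|y^Tv\|_{\psi_2}\le C\sigma\|v\|$ for all $v\in\mathbb C^d$. For a universal $C_1$ and all $u\ge d$, $\mathbb P(\|y\|^2>C_1\sigma^2u)\le e^{-u}$.

**(F3)** Let $\operatorname{Re}B$ be symmetric, and let $\hat\Pi$ project onto its top $j$ eigenvectors. For every real orthogonal projector $\Pi$ of rank $j$, $\|\hat\Pi-\Pi\|\le2\|B-\Pi\|$, and likewise in Frobenius norm. Indeed, by the Weyl and Hoffman–Wielandt inequalities, $\hat\Pi$ is a nearest such projector to $\operatorname{Re}B$ in both norms.

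**(F4)** A standard Gaussian $p\times q$ matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt p+\sqrt q$ and $\mathbb P(\|G\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$. If $q\ge2$ and $p-q\ge2$, then $\mathbb E[1/s_{\min}(G)]\le e\sqrt p/(p-q)$ (Halko, Martinsson and Tropp, 2011, Proposition 10.2).

**(F5)** (Fano's inequality.) If $K$ distributions have pairwise KL divergences at most $\mathcal K$, every test has average error probability at least $1-(\mathcal K+\log2)/\log K$.

**Lemma 10.** *Let $J_i$ be bounded, predictable, complex-valued integrands as in Section A.3. For $\alpha,u>0$,*
$$\mathbb P\Big(\sup_{t\le1}|\mathcal I_t(J)|>C\alpha(\sqrt{nu}+u),\ \ \sup_{t\le1}\sum_i\|J_i(t)\|_{\psi_1}^2\le\alpha^2\Big)\le4e^{-u}.$$

*Proof.* Multiply the integrands by the predictable indicator of $\sum_i\|J_i(t)\|_{\psi_1}^2\le\alpha^2$. This changes nothing on the event in question, so we may assume that the bound always holds.

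Suppose first that the $J_i$ are real. We have $\mathbb E_{w,y}|J_i|^l\le2\,l!\,\|J_i\|_{\psi_1}^l$. For $0<h\le1/(2\alpha)$, it follows that
$$m\sum_i\mathbb E_{w,y}\big(e^{hJ_i}-1-hJ_i\big)\le2nh^2\alpha^2 .$$
By the exponential formula for compensated Poisson integrals, $\exp(h\,\mathcal I_t(J)-2nh^2\alpha^2t)$ is a supermartingale. Ville's inequality gives
$$\mathbb P\Big(\sup_{t\le1}\mathcal I_t(J)>2nh\alpha^2+u/h\Big)\le e^{-u}.$$
Choose $h=\min\{1,\sqrt{u/n}\}/(2\alpha)$, and apply the result to $\pm\operatorname{Re}J$ and $\pm\operatorname{Im}J$. ∎

**Lemma 11.** *Let $p,q\ge1$, $0<\alpha\le1$, $\mu=\min\{p,q\}$ and $P=\operatorname{diag}(I_p,0_q)$. There are at least $16^{pq}$ orthogonal matrices of size $p+q$ such that any two of them satisfy*
$$\|O-O'\|_F^2\le\alpha^2\mu,\qquad c\alpha^2\mu\le\|OPO^T-O'PO'^T\|_F^2\le4\alpha^2\mu,\qquad\|OPO^T-O'PO'^T\|\ge c\alpha .$$

*Proof.* Let $G$ be a standard Gaussian $q\times p$ matrix. By (F4), the matrix $G/(4\sqrt{\max\{p,q\}})$ lies in the operator-norm unit ball with probability at least $1/2$. Bounding the Gaussian density by its maximum shows that it lies in any given Frobenius ball of radius $c'\sqrt\mu$ with probability at most $(4\sqrt e\,c')^{pq}$. For small $c'$, this is at most $32^{-pq}$. A maximal $c'\sqrt\mu$-separated subset of the unit ball therefore has at least $16^{pq}$ elements.

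For each element $A$, set
$$O_A=\exp\left(c''\alpha\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}\right).$$
Then $\|O_A-O_{A'}\|_F\le\sqrt2\,c''\alpha\|A-A'\|_F$, which gives both upper bounds for small $c''$. Expanding the exponential,
$$O_APO_A^T=P+c''\alpha\begin{pmatrix}0&A^T\\A&0\end{pmatrix}+\mathcal R(A),$$
where $\mathcal R$ has Frobenius Lipschitz constant at most $C(c''\alpha)^2$ on $\|A\|\le1$. For small $c''$, this gives the Frobenius lower bound. The difference of the two projectors has rank at most $2\mu$, which gives the operator-norm bound. ∎
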